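\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\title{Principal Components before Cross-validation: Critical Exponents for Model Averaging in Partial Linear Functional Additive Models with Gaussian Curves}
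\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-validation model averaging for partial linear functional additive models computes $q$ principal component scores from all $n$ curves before the sample is split. We study how large $q$ may be if the result is to be asymptotically optimal for predicting new observations. We assume fully observed Gaussian curves with polynomially decaying eigenvalues, Lipschitz additive effects and a slowly growing basis. The numbers of folds and of candidate models are arbitrary. For $q=o(n)$, the prediction risk equals the cross-validation error plus the square of a level shift that cross-validation does not detect, up to a vanishing remainder. Under the usual eigenvalue spacing condition, optimality holds for $q=o\{(n/\log n)^{2/3}\}$. Without spacing it holds for $q=o(n^{1/2})$. Neither exponent can be increased: above each, there is a fixed, correctly specified model in which the risk diverges while the cross-validation error stays bounded. Recentring the prediction on a diverging number of new unlabelled observations restores optimality for all $q=o(n)$.
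\end{abstract}

\section{Introduction}

Predictors recorded as curves, such as spectra or temperature profiles, are usually reduced to a list of scores by functional principal component analysis (FPCA) before a regression is fitted \citep{rs}. Functional linear regression uses the scores linearly \citep{hh}. Functional additive models allow each score its own nonlinear effect \citep{my,zyz}, and the partial linear version of \citet{wlz} also includes scalar predictors.

It is rarely known which scores and scalar variables belong in such a model. Frequentist model averaging addresses this by weighting several candidates, with weights chosen by a Mallows criterion \citep{h07}, the jackknife \citep{hr} or multi-fold cross-validation \citep{zl}. \citet{lz} brought multi-fold cross-validation model averaging (CVMA) to partial linear functional additive models. They proved asymptotic optimality for a fixed number of scores and candidates, with well separated eigenvalues and with risk evaluated at the training curves. They left diverging dimension as an open question.

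Their algorithm runs FPCA once, on all curves, and forms the folds afterwards. Every validation curve has therefore helped to build the components on which it is scored, whereas a future curve has not. Preprocessing that ignores the response is widely regarded as harmless; see \citet[p.~246]{htf}. However, \citet{mr} showed that variance filtering, grouping of rare categories and rescaling can all bias cross-validation. For principal components they point to the empirical study of \citet{hor}, which found optimistic error estimates. We know of no result that gives the number of components at which the practice becomes unsafe.

It is known that training scores and new scores have different variances. The effect can be read from the expansions of \citet{law}. It was analysed for spiked covariances by \citet{lzw} and for dimension proportional to $n$ by \citet{lp}, and \citet{ah} proposed a correction for kernel PCA. In our setting each variance is distorted by a factor tending to one, which turns out to be harmless for linear regression. A curved additive effect, however, converts a change of variance into a change of mean, and these changes accumulate over the scores.

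This paper makes three contributions, all for fully observed Gaussian curves under Conditions~\ref{c1}--\ref{c3} below. First, we show that the accumulated level shift is asymptotically the only discrepancy between cross-validation and the risk at a new observation. It follows that CVMA with $q$ scores is asymptotically optimal for $q=o\{(n/\log n)^{2/3}\}$ under eigenvalue spacing, and for $q=o(n^{1/2})$ without it. The first range is beyond the reach of arguments that replace estimated scores by true ones, because the perturbation bound for the $k$th eigenfunction is of order $k/\sqrt n$. Second, we prove that the exponents $2/3$ and $1/2$ are sharp. For eigenvalues $k^{-\alpha}$ we compute the leading term of the shift in an explicit model, and it is proportional to $\cot(\pi/\alpha)$. Third, we show that correcting one number, the intercept, with new unlabelled observations restores optimality for $q=o(n)$ without any spacing condition.

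Section~\ref{s2} describes the procedure and states the optimality results. Section~\ref{s3} gives two designs that establish sharpness, and Section~\ref{s4} concludes. All proofs are in the supplementary material that follows.

\section{Methodology}\label{s2}

\subsection{Model framework}

Let $(Y_i,\bX_i,U_i)$, $i=1,\dots,n$, be independent copies of $(Y,\bX,U)$, where $\bX\in\mathbb R^p$ and $U\in L^2(\mathcal T)$. Their law does not depend on $n$. The curve has mean $\nu$, covariance operator $\cC$ and expansion $U=\nu+\sum_k\lambda_k^{1/2}z_k\psi_k$, with $\lambda_1\ge\lambda_2\ge\cdots$. The partial linear functional additive model is
\begin{equation}\label{model}
Y=\bX^T\boldsymbol\beta+\sum_{k\ge1}f_k(\xi_k)+\varepsilon,\qquad \xi_k=\Phi(z_k),
\end{equation}
where $\Phi$ is the standard normal distribution function.

Let $\bar U$ be the sample mean and $\wh\cC=(n-1)^{-1}\sum_i(U_i-\bar U)\otimes(U_i-\bar U)$. Its eigenpairs $(\wh\lambda_k,\wh\psi_k)$ are chosen as functions of $\wh\cC$. The standardized score of any curve $u$, old or new, is
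\[
\wh z_k(u)=\wh\lambda_k^{-1/2}\ip{u-\bar U}{\wh\psi_k}.
\]
Each additive effect is expanded in a basis $\bb=(b_1,\dots,b_J)^T$ of functions of the standardized score, for instance splines composed with $\Phi$.

\subsection{Model averaging by cross-validation criterion}

There are $M$ candidates. Candidate $m$ has an intercept and a regressor vector $\wh{\mathbf Z}_{(m)}$, which consists of some entries of $\bX$ and some of the blocks $\bb(\wh z_1),\dots,\bb(\wh z_q)$. Its fit on an index set $A$ minimizes
\[
\frac1{|A|}\sum_{i\in A}\big(Y_i-\theta_0-\wh{\mathbf Z}_{(m),i}^T\btheta\big)^2+\btheta^T\bS_m\btheta .
\]
The penalty matrix $\bS_m$ is positive semidefinite. It may depend on the data, but not on $A$. Apart from attaching the penalty to the mean of squares rather than the sum, the procedure is that of \citet{lz}.

\begin{enumerate}[\it{Step} 1.]
\item Compute $\wh z_1,\dots,\wh z_q$ from all $n$ curves.
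\item Independently of the data, split $\{1,\dots,n\}$ into $Q$ folds of equal size, $2\le Q\le n$.
\item Let $\wt Y_{(m),i}$ be the prediction of $Y_i$ by candidate $m$, fitted without the fold containing $i$.
\item Choose $\wh\bomega$ in the unit simplex $\mathcal W\subset\mathbb R^M$ to minimize
\[
CV_Q(\bomega)=\sum_{i=1}^n\Big(Y_i-\sum_m\omega_m\wt Y_{(m),i}\Big)^2 .
\]
\item Predict with $\wh\mu_{\wh\bomega}$, where $\wh\mu_{\bomega}=\sum_m\omega_m\wh\mu_{(m)}$ and $\wh\mu_{(m)}$ is the full-sample fit.
\end{enumerate}

Write $\E_0$, $\Var_0$ and $\Cov_0$ for moments over a new observation $(Y,\bX,U)$, given the sample. The prediction risk and the \emph{level shift} of candidate $m$ are
\[
r(\bomega)=\E_0\{Y-\wh\mu_{\bomega}(\bX,U)\}^2,\qquad d_m=\E_0\wh\mu_{(m)}(\bX,U)-\E Y .
\]
Like the risk of \citet{lz}, $r$ includes the error variance. Unlike theirs, it is conditional on the sample and draws a new curve.

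\subsection{Computation}

Step 4 is a quadratic program. We also consider one further step. Let $(\bX_j^*,U_j^*)$, $j=1,\dots,n_0$, be further independent copies of $(\bX,U)$ that were not used in Steps 1--5. They may be set aside at the start, and their responses are not needed. The recentred predictor is
\begin{equation}\label{recentre}
\wt\mu=\wh\mu_{\wh\bomega}-\frac1{n_0}\sum_{j=1}^{n_0}\wh\mu_{\wh\bomega}(\bX_j^*,U_j^*)+\bar Y .
\end{equation}
It costs $n_0$ predictions and no refitting.

\subsection{Asymptotic optimality}

The numbers $q$, $J$, $M$ and $Q$ may all depend on $n$. Throughout, $c$ and $C$ are positive constants that do not depend on $n$, and $z$ is a standard normal variable.

\begin{condition}\label{c1}
The curve $U$ is Gaussian, and $ck^{-\alpha}\le\lambda_k\le Ck^{-\alpha}$ for some $\alpha>1$.
\end{condition}

Condition~\ref{c1} allows tied eigenvalues. The customary spacing condition
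\begin{equation}\label{space}
\lambda_k-\lambda_{k+1}\ge ck^{-\alpha-1},\qquad k\ge1,
\end{equation}
is used only where it is stated.

\begin{condition}\label{c2}
$(Y,\bX^T)^T=\sum_k\mathbf g_k(z_k)+\be$. Here $\mathbf g_k:\mathbb R\to\mathbb R^{p+1}$ satisfies $\E\mathbf g_k(z)=0$ and has Lipschitz constant $L_k$, with $\sum_kL_k^2<\infty$. The vector $\be$ is independent of $U$, has finite fourth moments and has a nonsingular covariance matrix.
\end{condition}

For example, model \eqref{model} satisfies Condition~\ref{c2} if $\sum_k\|f_k'\|_\infty^2<\infty$, $(\bX,U)$ is jointly Gaussian with $\Cov(\bX\mid U)$ nonsingular, and $\varepsilon$ is independent of $(\bX,U)$ with positive variance and finite fourth moment. No candidate needs to be correct.

\begin{condition}\label{c3}
$\E\bb(z)=0$, $\E\bb(z)\bb(z)^T=\mathbf I_J$, and $\bb:\mathbb R\to\mathbb R^J$ has a Lipschitz constant $\Lambda$ with $\Lambda^4(q+\log n)=o(n)$.
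\end{condition}

The first two requirements are a normalization. Splines of fixed degree at least one with equally spaced knots, composed with $\Phi$, have $\Lambda=O(J^{3/2})$. For a fixed basis, Condition~\ref{c3} says that $q=o(n)$.

In the sample, $\wh z_k$ has mean zero and variance one. At a new curve its variance is $1+\delta_k$, where
\[
\delta_k=\ip{\wh\psi_k}{\cC\wh\psi_k}/\wh\lambda_k-1 .
\]

\begin{theorem}\label{t1}
Suppose Conditions~\ref{c1}--\ref{c3} hold. Then
\[
\sup_{\bomega\in\mathcal W}\Big|r(\bomega)-\frac{CV_Q(\bomega)}n-\Big(\sum_m\omega_md_m\Big)^2\Big|=o_p(1),
\qquad
\max_m|d_m|\le C\Big(\sum_{k\le q}\delta_k^2\Big)^{1/2}+o_p(1).
\]
\end{theorem}

Thus cross-validation after FPCA estimates the variance of the prediction error and omits its squared mean. This is so for every number of folds, including leave-one-out.

\begin{theorem}\label{t2}
Suppose Conditions~\ref{c1}--\ref{c3} hold, together with one of the following:
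\begin{enumerate}[(a)]
\item $q=o(n^{1/2})$;
\item the spacing condition \eqref{space} holds and $q=o\{(n/\log n)^{2/3}\}$;
\item every basis function is odd.
\end{enumerate}
Then $r(\wh\bomega)/\inf_{\bomega\in\mathcal W}r(\bomega)\to1$ in probability.
\end{theorem}

There is no restriction on $M$, so the candidates may be all subsets of the scores. Case (c) includes linear regression on the scores, for which $q=o(n)$ is enough. For a general basis, recentring gives the same range.

\begin{theorem}\label{t3}
Suppose Conditions~\ref{c1}--\ref{c3} hold and $n_0\to\infty$, however slowly. Then the predictor \eqref{recentre} satisfies
\[
\frac{\E_0\{Y-\wt\mu(\bX,U)\}^2}{\inf_{\bomega\in\mathcal W,\,a\in\mathbb R}\E_0\{Y-a-\wh\mu_{\bomega}(\bX,U)\}^2}\to1\quad\text{in probability}.
\]
\end{theorem}

\section{Two designs establishing sharpness}\label{s3}

Both designs are analysed by proof rather than simulation. In both, $p=0$, $U$ is Gaussian, and
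\[
Y=\sum_{k\ge1}a_k\,g(z_k)+\varepsilon,\qquad a_k=\lambda_k^{s/\alpha},\qquad g(x)=\{\Phi(x)-\tfrac12\}^2-\tfrac1{12},
\]
where $\varepsilon\sim N(0,1)$ is independent of $U$. This is model \eqref{model} with quadratic $f_k$. The basis $\bb$ is fixed, satisfies Condition~\ref{c3}, and has $g$ in its span, as cubic splines do. There are two candidates. The first uses $\wh z_1$ alone and the second uses $\wh z_1,\dots,\wh z_q$. The penalties satisfy $\|\bS_m\|=O(n^{-1/2})$, and $Q$ is arbitrary.

\medskip\noindent\textbf{Design 1.} Take $\lambda_k=k^{-\alpha}$ with $\alpha>1$, so that \eqref{space} holds. Let $q=\lfloor n^\gamma\rfloor$ with $2/3<\gamma<1$, and let $1/2<s<\min\{1/(2\gamma),\,2-1/\gamma\}$.

\medskip\noindent\textbf{Design 2.} Take $\lambda_k=2^{-\alpha\lceil\log_2k\rceil}$ with $\alpha>1$, so that the eigenvalues are tied in dyadic blocks. Let $q=\frac34\,2^{\lceil\gamma\log_2n\rceil}$ with $1/2<\gamma<1$, and let $1/2<s<\min\{1/(2\gamma),\,3/2-1/(2\gamma)\}$.

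\medskip
The ranges for $s$ are nonempty. They ensure that $q^{2-s}/n\to\infty$ in Design 1 and $q^{3/2-s}/\sqrt n\to\infty$ in Design 2. Let $H_j$ be the orthonormal Hermite polynomials, and put
\[
c_*=2^{-1/2}\,\E\{g(z)H_2(z)\}\,\big|\E\{\bb(z)H_2(z)\}\big|^2 .
\]
This constant is positive, because $g$ and $H_2$ both increase in $|x|$ and $g$ is in the span of $\bb$.

\begin{theorem}\label{t4}
In Design 1,
\[
d_2=\Big\{\frac{2\pi c_*}{\alpha(2-s)}\cot\frac\pi\alpha+o_p(1)\Big\}\frac{q^{2-s}}n .
\]
In Design 2, $d_2\le-c\,q^{3/2-s}/\sqrt n$ with probability tending to one. In both designs, $\wh\omega_2\to1$ in probability, $CV_Q(\wh\bomega)/n=O_p(1)$ and $\inf_{\bomega}r(\bomega)=O_p(1)$. In Design 1 with $\alpha\ne2$, and in Design 2,
\[
r(\wh\bomega)=\{1+o_p(1)\}d_2^2\qquad\text{and}\qquad r(\wh\bomega)/\inf_{\bomega\in\mathcal W}r(\bomega)\to\infty\quad\text{in probability}.
\]
\end{theorem}

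Hence the exponents in Theorem~\ref{t2}(a) and (b) cannot be increased. In the failing cases, CVMA gives almost all its weight to a model that predicts arbitrarily worse than the sample mean. In Design 1 that model predicts too low when $\alpha<2$ and too high when $\alpha>2$. Theorem~\ref{t3} applies to both designs and removes the failure.

\section{Conclusion and discussion}\label{s4}

Under Conditions~\ref{c1}--\ref{c3}, computing principal components before cross-validation asymptotically hides only the mean prediction error. In additive models this error can matter once the number of scores passes about $n^{2/3}$, or $n^{1/2}$ when eigenvalues may be tied, and recentring removes it.

Several questions remain. First, the proofs use the rotation invariance of Gaussian samples and assume fully observed curves. Non-Gaussian scores and noisy discrete measurements are not covered. Second, optimality here concerns a risk that includes the error variance, and a comparison of excess risks would need finer bounds. Third, we have not decided whether the logarithm in Theorem~\ref{t2}(b) is needed. Finally, the leading term in Design 1 vanishes at $\alpha=2$, the decay rate of Brownian motion, and the critical exponent for that particular spectrum is open.

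\appendix
\section*{Supplementary information}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm or the norm of $L^2(\mathcal T)$, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. Put $\Delta=\wh\cC-\cC$. ``With high probability'' means with probability tending to one. The operator $\wh\cC$ has the law of the uncentred sample covariance of $n-1$ independent $N(0,\cC)$ curves. We use four standard facts.

\begin{enumerate}[(F1)]
\item Let $\wh A$ be the uncentred sample covariance of $N$ independent $N(0,A)$ elements of a Hilbert space. For $t\ge1$ put $v=(\tr A+t\|A\|)/N$. Then $\|\wh A-A\|\le C\{(\|A\|v)^{1/2}+v\}$ with probability at least $1-e^{-t}$ \citep{kl}.
\item If $O$ is Haar distributed on $SO(N)$ and $F$ is $L$-Lipschitz for $\|\cdot\|_2$, then $\Pr\{|F(O)-\E F(O)|>t\}\le2\exp(-cNt^2/L^2)$ for $N\ge3$ \citep[Theorem 5.17]{mec}.
\item If $\bR$ is a correlation matrix, the entrywise product satisfies $\|\mathbf A\circ\bR\|\le\|\mathbf A\|$. Entrywise products of correlation matrices are correlation matrices \citep[Chapter 5]{hj}.
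\item Let $\chi\in C^4(\mathbb R)$ be supported in $[0,B]$. There is a function $\vartheta$ on the complex rectangle $[0,B]\times[-1,1]$ with $|\vartheta(w)|\le C\|\chi\|_{C^4}|\mathrm{Im}\,w|^3$ and $\chi(x)=\int\vartheta(w)(x-w)^{-1}\,d^2w$ for real $x$. This is the Helffer--Sj\"ostrand formula \citep[Section 2.2]{dav}.
\end{enumerate}

\section{Training scores and new scores}

Let $K$ be an integer with $\max(q,\log n)\le K=o(n)$, and put
\[
\epsilon=(K/n)^{1/2},\qquad \tau=\lambda_K,\qquad T=(\cC+\tau)^{-1/2}.
\]
Let $V:\mathbb R^{K+q}\to L^2(\mathcal T)$ have the columns $\lambda_l^{-1/2}\psi_l$, $l\le K$, followed by $\wh\lambda_k^{-1/2}\wh\psi_k$, $k\le q$. The vector $(z_1,\dots,z_K,\wh z_1,\dots,\wh z_q)$ has sample covariance $\Gamma=V^*\wh\cC V$. At a new curve it is Gaussian with covariance $\Gamma_0=V^*\cC V$. Its sample mean and its mean at a new curve differ by $V^*(\bar U-\nu)$.

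\begin{lemma}\label{l1}
Under Condition~\ref{c1}, with high probability, $\|\Gamma\|+\|\Gamma_0\|\le C$,
\[
\|T\Delta T\|+\|\Gamma-\Gamma_0\|+|V^*(\bar U-\nu)|+\max_{k\le K}\big(|\wh\lambda_k/\lambda_k-1|+|\delta_k|\big)\le C\epsilon,
\]
and
\begin{equation}\label{loc}
\sum_l\frac{(\lambda_l-\wh\lambda_k)^2}{\lambda_l+\tau}\ip{\wh\psi_k}{\psi_l}^2\le C\epsilon^2\wh\lambda_k\qquad(k\le K).
\end{equation}
\end{lemma}

\begin{proof}
The operator $T\cC T$ has norm at most one and trace at most $CK$. By (F1) with $t=\log n$, we have $\|T\Delta T\|\le C\epsilon$ with high probability. Gaussian concentration gives $\|T(\bar U-\nu)\|\le C\epsilon$ with high probability. On these events,
\[
(1-C\epsilon)(\cC+\tau)\preceq\wh\cC+\tau\preceq(1+C\epsilon)(\cC+\tau).
\]
The min--max principle gives the eigenvalue bound. The same display gives $\|T^{-1}V\|\le C$ and $\|T^{-1}\wh\psi_k\|^2\le C\wh\lambda_k$ for $k\le K$. The claims about $\Gamma$, $\Gamma_0$ and the means follow. So does the bound on $\delta_k=-\ip{\wh\psi_k}{\Delta\wh\psi_k}/\wh\lambda_k$. Finally, \eqref{loc} follows from $T(\wh\lambda_k-\cC)\wh\psi_k=(T\Delta T)T^{-1}\wh\psi_k$.
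\end{proof}

The next lemma shows that closeness in operator norm is enough to compare the variances of additive functions, whatever the dimension.

\begin{lemma}\label{l2}
Let $y,y'$ be Gaussian vectors whose covariance matrices have norm at most $C$ and diagonal entries at least $1/2$. Suppose these matrices differ by at most $C\epsilon$ in norm, and $\max_k|\E y_k-\E y_k'|\le C\epsilon$. Let $F(y)=\sum_kF_k(y_k)$, where the squared Lipschitz constants of the $F_k$ sum to at most $L^2$. Then
\[
\Var F(y)\le C\sum_k\Var F_k(y_k),\qquad|\Var F(y)-\Var F(y')|\le CL^2\epsilon .
\]
\end{lemma}

\begin{proof}
Let $\bR,\bR'$ be the correlation matrices. They have bounded norms and $\|\bR-\bR'\|\le C\epsilon$. Expand $F_k(y_k)$ in Hermite polynomials of the standardized $y_k$, and collect the coefficients of degree $j$ in a vector $c_j$. Define $c_j'$ likewise. Mehler's formula gives
\[
\Var F(y)=\sum_{j\ge1}c_j^T\bR^{\circ j}c_j .
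\]
By (F3), $\|\bR^{\circ j}\|\le\|\bR\|$, which proves the first claim. Telescoping and (F3) give $\|\bR^{\circ j}-\bR'^{\circ j}\|\le j\|\bR-\bR'\|$. Moreover,
\[
\sum_jj|c_j|^2=\sum_k\Var(y_k)\,\E F_k'(y_k)^2\le CL^2,\qquad\sum_j|c_j-c_j'|^2\le CL^2\epsilon^2,
\]
the latter by Parseval's identity and the Lipschitz bounds. The second claim follows from these estimates and the Cauchy--Schwarz inequality.
\end{proof}

The intercept is not penalized, so we may assume from now on that $\E Y=0$ and $\E\bX=0$. Then $\E\be=0$. Put
\[
v=\big(1,\,Y,\,\bX^T,\,\bb(\wh z_1)^T,\dots,\bb(\wh z_q)^T\big)^T\in\mathbb R^D,\qquad D=2+p+qJ .
\]
Let $\Sigma$ be the $\Cov_0$ matrix of its last $D-1$ entries, and let $\Sigma_{bb}$ be the block that belongs to the basis functions. Define
\[
\bG^0=\mathrm{diag}(1,\Sigma),\qquad\bG_I=\frac1n\sum_{i\in I}v_iv_i^T,\qquad\bG=\bG_{\{1,\dots,n\}} .
\]
Note that $\bG^0$ is built from the \emph{centred} moments of a new observation.

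\begin{lemma}\label{l3}
Assume Conditions~\ref{c1}--\ref{c3}, and suppose that $\epsilon_*=\Lambda^2\epsilon+(\sum_{k>K}L_k^2)^{1/2}\to0$. With high probability, $\|\Sigma_{bb}-\mathbf I\|\le C\epsilon_*$ and $c\mathbf I\preceq\Sigma\preceq C\mathbf I$. With $I$ ranging over the folds and the whole sample,
\[
\max_I\big\|\bG_I-(|I|/n)\bG^0\big\|=O_p(\epsilon_*).
\]
\end{lemma}

\begin{proof}
Work on the event of Lemma~\ref{l1}. The Gaussian Poincar\'e inequality gives $1\le J\le\Lambda^2$.

The block of $\Gamma$ that belongs to the estimated scores is the identity, and their sample means are zero. Lemma~\ref{l2} therefore gives $\|\Sigma_{bb}-\mathbf I\|\le C\Lambda^2\epsilon$, and hence $\|\Sigma\|\le C$. Split a coefficient vector as $t=(t_0,t_e,t_b)$, where $t_e$ multiplies $(Y,\bX)$ and $t_b=(t_1,\dots,t_q)$. Since $\be$ is independent of $U$,
\[
\Var_0(t^Tv)\ge c|t_e|^2+\big(|t_b|/2-C|t_e|\big)_+^2 .
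\]
Thus $\Sigma\succeq c\mathbf I$.

Next delete the terms $k>K$ from Condition~\ref{c2}. This changes the matrix with rows $v_i^T/\sqrt n$ by $O_p(\epsilon_*)$ in $\|\cdot\|_2$, and it changes $\Sigma$ by $O(\epsilon_*)$. It suffices to prove the last claim after this deletion.

\emph{Rotation.} Let $O$ be an independent Haar rotation of $\mathbb R^n$ that fixes $\mathbf 1=(1,\dots,1)^T$. The curves $\sum_jO_{ij}U_j$, $i\le n$, have the same joint law as the $U_i$. They are independent of the $\be_i$, and they have the same $\bar U$ and $\wh\cC$, hence the same $\bG^0$. We may therefore compute $\bG_I$ from the rotated curves, and condition on everything except $O$.

Let $\mathbf A$ be the $n\times(K+q)$ matrix of true and estimated scores before rotation, with centred columns. Then $\mathbf A^T\mathbf A=(n-1)\Gamma$. For a unit vector $t$,
\[
t^Tv_i=F_t\{(O\mathbf A)_i\}+t_0+t_e^T\be_i,\qquad
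F_t(y)=\sum_{l\le K}t_e^T\mathbf g_l(\bar z_l+y_l)+\sum_{k\le q}t_k^T\bb(y_{K+k}),
\]
where $(O\mathbf A)_i$ is the $i$th row and $\bar z_l$ is the sample mean of $z_l$. The squared Lipschitz constants of the summands of $F_t$ add up to at most $C\Lambda^2$.

\emph{One row.} Each row of $O\mathbf A$ has the law of $(1-1/n)^{1/2}\mathbf A^Tu$, where $u$ is uniform on the unit sphere of $\mathbf 1^\perp$. Let $R^2$ be an independent $\chi^2_{n-1}$ variable. Then $y=R\mathbf A^Tu/\sqrt{n-1}$ is $N(0,\Gamma)$, and its mean squared distance from the row is at most $C\tr\Gamma/n\le C\epsilon^2$. So replacing the row by $y$ changes $F_t$ by at most $C\Lambda\epsilon$ in root mean square.

The second sum in $F_t(y)$ has mean exactly zero. The first has mean at most $\sum_{l\le K}L_l(|\bar z_l|+|\Gamma_{ll}^{1/2}-1|)$ in absolute value. This bound has expectation at most $Cn^{-1/2}\sum_{l\le K}L_l\le C\epsilon$. By Lemma~\ref{l2},
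\[
\Var F_t(y)=\Var_0(t^Tv)-t_e^T\Cov(\be)t_e+O(\Lambda^2\epsilon).
\]
The matrices $n^{-1}\sum_{i\in I}(1,\be_i^T)^T(1,\be_i^T)$ are within $O_p(n^{-1/2})$ of their means, uniformly in $I$, because their mean squared deviations sum over the folds to $O(1/n)$. Expanding the square now gives
\[
\max_I\|\E_O\bG_I-(|I|/n)\bG^0\|=O_p(\Lambda^2\epsilon).
\]

\emph{Concentration.} Since $\|\mathbf A\|\le C\sqrt n$, the map $O\mapsto(t^T\bG_It)^{1/2}$ is $C\Lambda$-Lipschitz. Apply (F2) on $SO(n-1)$. Take a union bound over at most $n+1$ sets $I$ and a $1/4$-net of the unit sphere with at most $9^D$ points. With high probability, for all these $I$ and $t$,
\[
\big|(t^T\bG_It)^{1/2}-(t^T\E_O\bG_It)^{1/2}\big|\le C\Lambda\{(D+\log n)/n\}^{1/2}\le C\Lambda^2\epsilon .
\]
Here we also used that, by (F2), the mean and the root mean square of this map differ by at most $C\Lambda/\sqrt n$. The matrices $\E_O\bG_I$ are bounded with high probability, so the same bound holds for the squares. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net. This completes the proof.
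\end{proof}

\section{Proofs of Theorems~\ref{t1}--\ref{t3}}

\begin{proof}[Proof of Theorem~\ref{t1}]
Take $K=\max(q,\lceil\log n\rceil)$, so that $\epsilon_*\to0$. The argument applies equally to any other admissible $K$ with $\epsilon_*\to0$. All bounds below use only Lemmas~\ref{l1} and \ref{l3}, so they are uniform over candidates and penalties.

Write the full-sample residual of a candidate as $Y-\wh\mu_{(m)}=t^Tv$. Comparison with the zero fit gives $t^T\bG t\le n^{-1}\sum_iY_i^2$. Hence $|t|\le C$ with high probability. The normal equation for the intercept says that the first entry of $\bG t$ is zero, so $t_0=O_p(\epsilon_*)$. Both bounds pass to convex combinations. With $\mathcal V(\bomega)=\Var_0(Y-\wh\mu_{\bomega})$, Lemma~\ref{l3} gives, uniformly in $\bomega$,
\begin{equation}\label{rss}
n^{-1}\sum_i\{Y_i-\wh\mu_{\bomega}(\bX_i,U_i)\}^2=\mathcal V(\bomega)+O_p(\epsilon_*).
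\end{equation}

Let $t^I$ be the residual coefficient vector when fold $I$ is omitted. That fit replaces $\bG$ by
\[
\bG+\frac Q{Q-1}\Big(\frac{\bG}Q-\bG_I\Big)=\bG+O_p(\epsilon_*).
\]
Subtract the two normal equations and take the inner product with $t^I-t$. As $\bS_m\succeq0$, this gives $|t^I-t|\le C|(\bG/Q-\bG_I)t|$ with high probability. Thus $\max_I|t^I-t|=O_p(\epsilon_*)$. Since $\bG t/Q$ is the average of the vectors $\bG_It$, and $0\preceq\bG_I\preceq\bG$,
\[
\sum_I|t^I-t|^2\le C\sum_I|\bG_It|^2\le C\|\bG\|\,t^T\bG t\le C .
\]
Therefore
\[
\sum_I(t^I-t)^T\bG_I(t^I-t)\le\{C/Q+O_p(\epsilon_*)\}\sum_I|t^I-t|^2=O_p(\epsilon_*).
\]
The left side is the mean squared difference between the cross-validated residuals and the full-sample residuals. By convexity, the same bound holds for every average of candidates. Together with \eqref{rss}, this yields
\begin{equation}\label{cvv}
\sup_{\bomega}|CV_Q(\bomega)/n-\mathcal V(\bomega)|=o_p(1).
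\end{equation}
The first assertion follows, because $r(\bomega)=\mathcal V(\bomega)+(\sum_m\omega_md_m)^2$. The $Y$ entry of every residual coefficient vector is one, so we also have
\begin{equation}\label{vb}
c\le\mathcal V(\bomega)\le C\quad\text{for all }\bomega,\text{ with high probability.}
\end{equation}

At a new curve, $\wh z_k\sim N(\nu_k,1+\delta_k)$, where $\sum_{k\le q}\nu_k^2\le C\epsilon^2$ by Lemma~\ref{l1}. Put $u_k=\E_0\bb(\wh z_k)$. Let $\wh\btheta_{m,k}$ be the coefficient of $\bb(\wh z_k)$ in candidate $m$, equal to zero if that score is absent. Since $t_0=O_p(\epsilon_*)$,
\begin{equation}\label{shift}
d_m=\sum_{k\le q}\wh\btheta_{m,k}^Tu_k+O_p(\epsilon_*),\qquad\sum_{k\le q}|\wh\btheta_{m,k}|^2\le C .
\end{equation}
For small $\nu_k$ and $\delta_k$, the density of $N(\nu_k,1+\delta_k)$ relative to $N(0,1)$ is $1+2^{-1/2}\delta_kH_2$ plus a remainder whose norm in $L^2\{N(0,1)\}$ is $O(|\nu_k|+\delta_k^2)$. Bessel's inequality gives
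\begin{equation}\label{uk}
\big|u_k-2^{-1/2}\delta_k\,\E\{\bb(z)H_2(z)\}\big|\le C(|\nu_k|+\delta_k^2),\qquad|\E\{\bb(z)H_2(z)\}|\le1 .
\end{equation}
The second assertion follows from \eqref{shift}, \eqref{uk} and the Cauchy--Schwarz inequality.
\end{proof}

Spacing gives a much better bound on $\delta_k$ than Lemma~\ref{l1} does. The proof weights the perturbation by distance from the eigenvalue, an idea taken from relative perturbation theory \citep{wahl,jw}. Our weights are regularized at a scale that may contain many eigenvalues, so no eigenfunction has to be consistently estimated.

\begin{lemma}\label{l4}
Assume Condition~\ref{c1}, \eqref{space} and $q\log n=o(n)$. With high probability,
\[
\max_{k\le q}|\delta_k|\le C\big\{(\log n/n)^{1/2}+q\log n/n\big\}.
\]
\end{lemma}

\begin{proof}
Let $\eta=A_0\{(\log n/n)^{1/2}+q\log n/n\}$, where $A_0$ is a large constant. For $x\in[\lambda_q/2,2\lambda_1]$ put $D_x=|\cC-x|+\eta x$. For large $n$,
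\[
\|\cC D_x^{-1}\|\le1/\eta,\qquad\tr(\cC D_x^{-1})\le C(1/\eta+q\log n).
\]
To see the trace bound, note that the eigenvalues outside $(x/2,2x)$ contribute $O(q)$ by Condition~\ref{c1}. Those inside are at least $cx/q$ apart by \eqref{space}, so they contribute at most $C\sum_{0\le j\le Cq}(j/q+\eta)^{-1}$.

Cover the interval by a geometric grid of ratio $1+\eta$, which has at most $n$ points. Apply (F1) with $A=\cC D_x^{-1}$ and $t=2\log n$. If $A_0$ is large, then with high probability $\|D_x^{-1/2}\Delta D_x^{-1/2}\|\le1/2$ at every grid point.

By Lemma~\ref{l1}, each $k\le q$ has a grid point $x$ with $|x-\wh\lambda_k|\le\eta x$. From $(x-\cC)\wh\psi_k=\Delta\wh\psi_k+(x-\wh\lambda_k)\wh\psi_k$ and $D_x\succeq\eta x$ we get
\[
\|D_x^{1/2}\wh\psi_k\|\le\|D_x^{-1/2}(x-\cC)\wh\psi_k\|+(\eta x)^{1/2}\le\tfrac12\|D_x^{1/2}\wh\psi_k\|+2(\eta x)^{1/2}.
\]
Since $|\cC-\wh\lambda_k|\preceq D_x$, it follows that $\wh\lambda_k|\delta_k|\le\|D_x^{1/2}\wh\psi_k\|^2\le16\eta x$.
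\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
By Theorem~\ref{t1} and \eqref{vb}, it suffices to show that $\max_m|d_m|=o_p(1)$. In case (a), Lemma~\ref{l1} gives $\sum_{k\le q}\delta_k^2\le Cq(q+\log n)/n\to0$ with high probability. In case (b), Lemma~\ref{l4} bounds the same sum by $C(q\log n/n+q^3\log^2n/n^2)\to0$. In case (c), $\bb$ has mean zero under every centred normal law. Hence $|u_k|\le\Lambda|\nu_k|$, and \eqref{shift} gives $\max_m|d_m|=O_p(\epsilon_*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
The denominator is $\inf_{\bomega}\mathcal V(\bomega)$. By \eqref{vb}, $\Var_0(\wh\mu_{\wh\bomega})\le C$ with high probability. The additional observations are independent of $\wh\mu_{\wh\bomega}$, so Chebyshev's inequality gives $\E_0(Y-\wt\mu)=O_p(n_0^{-1/2}+n^{-1/2})$. The numerator is therefore $\mathcal V(\wh\bomega)+o_p(1)$. Now apply \eqref{cvv} and \eqref{vb}.
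\end{proof}

\section{Proof of Theorem~\ref{t4}}

We first evaluate smooth weighted sums of the $\delta_k$. Let $\chi[x,y]=\{\chi(x)-\chi(y)\}/(x-y)$, with $\chi[x,x]=\chi'(x)$.

\begin{lemma}\label{l5}
Assume Condition~\ref{c1} and $q\asymp n^\gamma$ with $1/2<\gamma<1$. Let $\varphi(x)=x\chi(x)$ be nonrandom. Suppose that $x\mapsto\lambda_q\chi(\lambda_qx)$ is supported in $(0,B]$ and has $C^4$ norm at most $B$, where $2\le B\le(\log n)^C$. Then
\[
\sum_{k:\wh\lambda_k>0}\varphi(\wh\lambda_k)\delta_k=-\frac1{n-1}\sum_{k\ne l}\lambda_k\lambda_l\,\chi[\lambda_k,\lambda_l]+O_p(n^{-c}q^2/n).
\]
The first term on the right is $O(B^Cq^2/n)$.
\end{lemma}

\begin{proof}
The left side equals $-\tr\{\Delta\chi(\wh\cC)\}$. Rescale the curves so that $\lambda_q=1$, and use Lemma~\ref{l1} with $K=q$. Put
\[
\wt\Delta=T\Delta T,\qquad\mathcal G=T^{-1}(\cC-w)^{-1}T^{-1},\qquad\wh{\mathcal G}=T^{-1}(\wh\cC-w)^{-1}T^{-1}.
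\]
With high probability $\cC+1\preceq2(\wh\cC+1)$, and then $\|\mathcal G\|+\|\wh{\mathcal G}\|\le CB/|\mathrm{Im}\,w|$ on the rectangle in (F4). The resolvent identity gives
\[
\tr\{\Delta(\wh\cC-w)^{-1}\}=\tr(\wt\Delta\mathcal G)-\tr(\wt\Delta\mathcal G\wt\Delta\mathcal G)+\tr(\wt\Delta\mathcal G\wt\Delta\wh{\mathcal G}\wt\Delta\mathcal G).
\]
Write $\ip{\psi_k}{\Delta\psi_l}=(\lambda_k\lambda_l)^{1/2}W_{kl}$. Integration against $\vartheta$ yields
\[
\tr\{\Delta\chi(\wh\cC)\}=\sum_k\varphi(\lambda_k)W_{kk}+\sum_{k,l}\lambda_k\lambda_l\chi[\lambda_k,\lambda_l]W_{kl}^2+O\big(B^C\|\wt\Delta\|\,\|\wt\Delta\|_2^2\big).
\]
Let $p_k=\lambda_k/(\lambda_k+1)$, so that $\sum_kp_k\le Cq$. The same integral gives $|\varphi(\lambda_k)|\le B^Cp_k$ and $\lambda_k\lambda_l|\chi[\lambda_k,\lambda_l]|\le B^Cp_kp_l$. This proves the last assertion.

We have $\E W_{kl}=0$, $\E W_{kl}^2=(1+1_{k=l})/(n-1)$ and $\E W_{kl}^4\le C/n^2$. Entries with disjoint index sets are independent. Hence the linear term is $O_p\{B^C(q/n)^{1/2}\}$. The quadratic term has variance $O(B^Cq^3/n^2)$, and its diagonal contributes $O(B^Cq/n)$ to its mean. Since $\E\|\wt\Delta\|_2^2\le Cq^2/n$, the remainder is $O_p\{B^C(q/n)^{1/2}q^2/n\}$. Each of these errors is $O_p(n^{-c}q^2/n)$.
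\end{proof}

We turn to the theorem. Both designs satisfy Conditions~\ref{c1}--\ref{c3}, with $L_k\asymp a_k\asymp k^{-s}$ and $1/2<s<1$. Put $\eta=q\log n/n$ in Design 1 and $\eta=(q/n)^{1/2}$ in Design 2. By Lemma~\ref{l4}, or by Lemma~\ref{l1} with $K=q$, we have $\max_{k\le q}|\delta_k|\le C\eta$ with high probability.

Call a quantity \emph{negligible} if it is $o_p(q^{1-s}\eta/\log n)$. This scale tends to infinity in both designs. Unless stated otherwise, take
\[
K=\lceil qn^{1/2-\gamma s}\rceil,\qquad\kappa=(\log n)^{-2/(1-s)} .
\]
Since $\gamma s<1/2<s$, we have $2q\le K=o(n)$ for large $n$, and
\begin{equation}\label{small}
(\epsilon_*+\eta)\,q^{s-1/2}=O(n^{-c}).
\end{equation}

\medskip\noindent\textit{Part 1: the weights.}
Let $\btheta_k^\circ=\Cov_0\{\bb(\wh z_k),Y\}$. By Lemma~\ref{l3} and the normal equations, the coefficient vector of each candidate is within $O_p(\epsilon_*)$, in Euclidean norm, of the corresponding part of $(\btheta_k^\circ)_{k\le q}$. Hence, uniformly in $\bomega$,
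\[
\mathcal V(\bomega)=\Var Y-\sum_{k\le q}|\btheta_k^\circ|^2+\omega_1^2\sum_{2\le k\le q}|\btheta_k^\circ|^2+o_p(1).
\]
The eigenvalue $\lambda_2$ is simple in both designs, and $g$ is even. So $\btheta_2^\circ\to a_2\E\{\bb(z)g(z)\}\ne0$ in probability, and \eqref{cvv} gives $\wh\omega_2\to1$. By \eqref{shift} and \eqref{uk}, $d_1=o_p(1)$. In view of \eqref{cvv} and \eqref{vb}, all the remaining assertions follow from those about $d_2$.

\medskip\noindent\textit{Part 2: expansion of the shift.}
For a new curve, let $x_k=(\wh z_k-\nu_k)/(1+\delta_k)^{1/2}$ and
\[
\rho_{kl}=\Cov_0(x_k,z_l)=\frac{\lambda_l^{1/2}\ip{\wh\psi_k}{\psi_l}}{\{(1+\delta_k)\wh\lambda_k\}^{1/2}} .
\]
The vector $(x_k)_{k\le q}$ has a covariance matrix of bounded norm. This fact and \eqref{loc} give, with high probability, for all $k\le q$ and all $l$,
\begin{equation}\label{rho}
\sum_l\rho_{kl}^2=1,\qquad\sum_{k\le q}\rho_{kl}^2\le C,\qquad\sum_l\rho_{kl}^2\Big(\frac{\lambda_l-\wh\lambda_k}{\lambda_l+\wh\lambda_k}\Big)^2\le C\epsilon^2 .
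\end{equation}
By the first claim of Lemma~\ref{l2}, replacing $\wh z_k$ by $x_k$ changes $(\btheta_k^\circ)_{k\le q}$ by $O(\epsilon)$ in Euclidean norm. Since $g$ is even and the basis is fixed, Mehler's formula gives
\begin{align*}
\Cov_0\{\bb(x_k),Y\}&=\sum_{j=2,4,\dots}\E(gH_j)\,\E(\bb H_j)\sum_la_l\rho_{kl}^j\\
&=\E(gH_2)\,\E(\bb H_2)\sum_la_l\rho_{kl}^2+O\Big(\sum_la_l\rho_{kl}^4\Big).
\end{align*}
Inserting this and \eqref{uk} into \eqref{shift}, we obtain
\begin{equation}\label{red}
d_2=c_*\sum_{k\le q}a_k\delta_k+O_p\big\{\epsilon_*+\sqrt q\,\eta(\epsilon_*+\eta)+\eta(E_1+E_2)\big\},
\end{equation}
where
\[
E_1=\sum_{k\le q}\sum_l|a_l-a_k|\rho_{kl}^2,\qquad E_2=\sum_{k\le q}\sum_la_l\rho_{kl}^4 .
\]
The first two error terms are negligible by \eqref{small}. We now show that $E_1+E_2=o_p(q^{1-s}/\log n)$.

\medskip\noindent\textit{Part 3: the errors $E_1$ and $E_2$.}
Put $\bar a(x)=\min\{x^{s/\alpha},(\kappa q)^{-s}\}$. Then
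\[
\sum_l|a_l-\bar a(\lambda_l)|\le C(\kappa q)^{1-s},\qquad|\bar a(x)-\bar a(y)|\le2(\kappa q)^{-s}\frac{|x-y|}{x+y}.
\]
By \eqref{rho}, the Cauchy--Schwarz inequality and $|\wh\lambda_k/\lambda_k-1|\le C\epsilon$,
\[
E_1\le C(\kappa q)^{1-s}+Cq(\kappa q)^{-s}\epsilon=o(q^{1-s}/\log n).
\]
In $E_2$, the terms $l\le\kappa q$ contribute at most $C(\kappa q)^{1-s}$. For $l\ge2q$ and $k\le q$ we have $\lambda_l\le2^{-\alpha}\lambda_k$, so by \eqref{rho} these terms contribute at most $Cq^{1-s}\epsilon^2$.

For $\kappa q<l<2q$, consider the entries $\wt\rho_{kl}=(\wh\lambda_k/\lambda_l)^{1/2}\ip{\wh\psi_k}{\psi_l}$ of $\Gamma$, and put $F_l=\min(1,\sum_{k\le q}\wt\rho_{kl}^4)$. Lemma~\ref{l1} gives $\sum_{k\le q}(\rho_{kl}-\wt\rho_{kl})^2\le C\epsilon^2$. Hence $\sum_{k\le q}\rho_{kl}^4\le C(F_l+\epsilon^4)$. By Markov's inequality, it is enough to show that $\E F_l=O(n^{-c})$ uniformly in these $l$.

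Let $N=\lceil n^{1/15}\rceil$. Suppose first that $\psi_l$ lies in an $N$-dimensional subspace, with projection $P$, on which $\cC$ equals $\lambda_l$. The law of $\wh\cC$ is invariant under rotations of this subspace. So, in taking expectations, we may replace $\psi_l$ by an independent uniform unit vector of the subspace. This gives
\[
\E F_l\le\frac{3}{N^2\lambda_l^2}\,\E\sum_k\wh\lambda_k^2\|P\wh\psi_k\|^4\le\frac{3\,\E\|P\wh\cC P\|_2^2}{N^2\lambda_l^2}=\frac3{N^2}\Big\{N+\frac{N(N+1)}{n-1}\Big\}\le\frac9N .
\]
This covers Design 2. In Design 1, replace $\lambda_l,\dots,\lambda_{l+N-1}$ by the common value $\lambda_l$. The Kullback--Leibler divergence between the two laws of the $n$ curves is at most $CnN^3/l^2$. Since $0\le F_l\le1$ and $l\ge\kappa n^{2/3}$, Pinsker's inequality gives
\[
\E F_l\le9/N+C(nN^3)^{1/2}/l=O(\kappa^{-1}n^{-1/15}).
\]
Thus every error in \eqref{red} is negligible, and it remains to evaluate $\sum_{k\le q}a_k\delta_k$.

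\medskip\noindent\textit{Part 4: Design 1.}
Write $\lambda_t=t^{-\alpha}$ for real $t>0$. Let $\varphi(x)$ be $x^{s/\alpha}$ times a smooth cutoff with values in $[0,1]$. The cutoff equals one on $[\lambda_{(1-2\kappa)q},\lambda_{2\kappa q}]$ and vanishes outside $[\lambda_{(1-\kappa)q},\lambda_{\kappa q}]$. It can be chosen so that $q^s\varphi$ satisfies the assumptions of Lemma~\ref{l5}.

Since $\epsilon=o(\kappa)$, Lemma~\ref{l1} shows that with high probability $\varphi(\wh\lambda_k)=0$ for $k>q$, and $\sum_{k\le q}|\varphi(\wh\lambda_k)-a_k|\le C(\kappa q)^{1-s}$. By Lemma~\ref{l5}, up to negligible terms,
\[
\sum_{k\le q}a_k\delta_k=\frac2{n-1}\sum_k\varphi(\lambda_k)\sum_{l\ne k}\frac{\lambda_l}{\lambda_l-\lambda_k}.
\]
As $k\to\infty$,
\[
\frac1k\sum_{l\ne k}\frac{\lambda_l}{\lambda_l-\lambda_k}=\frac1k\sum_{l\ne k}\frac1{1-(l/k)^\alpha}\longrightarrow\mathrm{p.v.}\!\int_0^\infty\frac{dt}{1-t^\alpha}=\frac\pi\alpha\cot\frac\pi\alpha .
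\]
To justify the limit, subtract $\{\alpha(1-t)\}^{-1}$ on $(0,2)$. Its sum and its principal value both vanish by symmetry. What remains is bounded and piecewise continuous, with a monotone integrable tail, so its Riemann sums converge. Finally, $\sum_kk\varphi(\lambda_k)\sim q^{2-s}/(2-s)$. Negligible terms are $o_p(q^{2-s}/n)$ in this design, so \eqref{red} gives the stated formula.

\medskip\noindent\textit{Part 5: Design 2.}
Here we use Lemma~\ref{l1} with $K=2q$, so that $\epsilon\asymp\eta$. Let $\mathcal B$ be the block of tied eigenvalues that contains $q$, and let $\lambda$ be their value. Then $|\mathcal B|=2q/3$, and the indices $k\le q$ form the first half of $\mathcal B$.

The earlier blocks that meet $[1,\kappa q]$ contribute at most $C(\kappa q)^{1-s}\eta$ to $\sum_ka_k\delta_k$. For the other earlier blocks, take a smooth $\varphi$ that equals $a_k$ near their eigenvalues and vanishes near all the others. Lemma~\ref{l5}, applied to $q^s\varphi$, bounds their contribution by $O_p\{(\log n)^Cq^{2-s}/n\}$. Both contributions are negligible.

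For $k\in\mathcal B$ put $y_k=\lambda/\wh\lambda_k-1$, which is nondecreasing in $k$. Distinct eigenvalues differ by a factor of at least $2^\alpha$, so \eqref{loc} gives
\[
|\delta_k-y_k|\le\wh\lambda_k^{-1}\sum_{l\notin\mathcal B}|\lambda_l-\lambda|\ip{\wh\psi_k}{\psi_l}^2\le Cq/n .
\]
Apply Lemma~\ref{l5} twice, with functions supported away from the other eigenvalues. Taking $\varphi=1$ near $\lambda$ gives $\sum_{\mathcal B}y_k=O_p(q^2/n)=o_p(q\eta)$. Next take $\varphi(x)=\lambda/x-1$ near $\lambda$. Then $\chi(\lambda)=0$ and $\chi'(\lambda)=-\lambda^{-2}$, so
\[
\sum_{k\in\mathcal B}y_k\delta_k=\{1+o_p(1)\}|\mathcal B|^2/n .
\]
Since $|\delta_k|\le C\eta$ on $\mathcal B$, it follows that $\sum_{\mathcal B}|y_k|\ge cq\eta$ with high probability.

The sum of the $y_k$ over the second half of $\mathcal B$, minus the sum over the first half, equals their total absolute deviation from a median. This is at least half their total absolute deviation from their mean, and hence at least $cq\eta$. The two halves add up to $o_p(q\eta)$. So the sum over the first half is at most $-cq\eta$, and the same holds with $\delta_k$ in place of $y_k$. On $\mathcal B$ the coefficient $a_k$ is constant and of order $q^{-s}$. Now \eqref{red} gives $d_2\le-cq^{1-s}\eta=-cq^{3/2-s}/\sqrt n$ with high probability. \qed

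\begin{thebibliography}{99}\small
\bibitem[Abrahamsen and Hansen(2011)]{ah} Abrahamsen TJ, Hansen LK (2011) A cure for variance inflation in high dimensional kernel principal component analysis. J Mach Learn Res 12:2027--2044
\bibitem[Davies(1995)]{dav} Davies EB (1995) Spectral Theory and Differential Operators. Cambridge University Press
\bibitem[Hall and Horowitz(2007)]{hh} Hall P, Horowitz JL (2007) Methodology and convergence rates for functional linear regression. Ann Stat 35:70--91
\bibitem[Hansen(2007)]{h07} Hansen BE (2007) Least squares model averaging. Econometrica 75:1175--1189
\bibitem[Hansen and Racine(2012)]{hr} Hansen BE, Racine JS (2012) Jackknife model averaging. J Econom 167:38--46
\bibitem[Hastie et~al.(2009)]{htf} Hastie T, Tibshirani R, Friedman J (2009) The Elements of Statistical Learning, 2nd edn. Springer
\bibitem[Horn and Johnson(1991)]{hj} Horn RA, Johnson CR (1991) Topics in Matrix Analysis. Cambridge University Press
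\bibitem[Hornung et~al.(2015)]{hor} Hornung R, Bernau C, Truntzer C, Wilson R, Stadler T, Boulesteix AL (2015) A measure of the impact of CV incompleteness on prediction error estimation with application to PCA and normalization. BMC Med Res Methodol 15:95
\bibitem[Jirak and Wahl(2018)]{jw} Jirak M, Wahl M (2018) Relative perturbation bounds with applications to empirical covariance operators. arXiv:1802.02869
\bibitem[Koltchinskii and Lounici(2017)]{kl} Koltchinskii V, Lounici K (2017) Concentration inequalities and moment bounds for sample covariance operators. Bernoulli 23:110--133
\bibitem[Lawley(1956)]{law} Lawley DN (1956) Tests of significance for the latent roots of covariance and correlation matrices. Biometrika 43:128--136
\bibitem[Ledoit and P\'ech\'e(2011)]{lp} Ledoit O, P\'ech\'e S (2011) Eigenvectors of some large sample covariance matrix ensembles. Probab Theory Relat Fields 151:233--264
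\bibitem[Lee et~al.(2010)]{lzw} Lee S, Zou F, Wright FA (2010) Convergence and prediction of principal component scores in high-dimensional settings. Ann Stat 38:3605--3629
\bibitem[Liu and Zhang(2021)]{lz} Liu S, Zhang J (2021) Model averaging by cross-validation for partial linear functional additive models. arXiv:2105.00966
\bibitem[Meckes(2019)]{mec} Meckes ES (2019) The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press
\bibitem[Moscovich and Rosset(2022)]{mr} Moscovich A, Rosset S (2022) On the cross-validation bias due to unsupervised preprocessing. J R Stat Soc B 84:1474--1502
\bibitem[M\"uller and Yao(2008)]{my} M\"uller HG, Yao F (2008) Functional additive models. J Am Stat Assoc 103:1534--1544
\bibitem[Ramsay and Silverman(2005)]{rs} Ramsay JO, Silverman BW (2005) Functional Data Analysis, 2nd edn. Springer
\bibitem[Wahl(2019)]{wahl} Wahl M (2019) On the perturbation series for eigenvalues and eigenprojections. arXiv:1910.08460
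\bibitem[Wong et~al.(2019)]{wlz} Wong RKW, Li Y, Zhu Z (2019) Partially linear functional additive models for multivariate functional data. J Am Stat Assoc 114:406--418
\bibitem[Zhang and Liu(2023)]{zl} Zhang X, Liu CA (2023) Model averaging prediction by $K$-fold cross-validation. J Econom 235:280--301
\bibitem[Zhu et~al.(2014)]{zyz} Zhu H, Yao F, Zhang HH (2014) Structured functional additive regression in reproducing kernel Hilbert spaces. J R Stat Soc B 76:581--603
\end{thebibliography}

\end{document}
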